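# Stopping Tolerances in Support Vector Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machine (SVM) solvers stop when the optimality conditions hold up to a tolerance that does not depend on the sample size, whereas the existing statistical analysis needs this tolerance to vanish. We prove that for Sobolev kernels of integer order it need not vanish. Every fixed tolerance below a threshold depending only on the kernel gives consistency whenever the inputs have a density, and a fixed tolerance also suffices for minimax learning rates. For Gaussian kernels a polylogarithmically small tolerance gives these rates up to logarithmic factors, while every fixed tolerance admits inconsistent classifiers.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_\ell,y_\ell))$ be a training set with labels $y_i\in\{-1,1\}$, let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $C>0$. The $L1$-SVM classifies by the sign of $h=f+b$, where $(f,b)$ solves

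$$\min_{f\in\mathcal H,\ b\in\mathbb R}\ \tfrac12\|f\|^2+C\sum_{i=1}^\ell\big(1-y_i(f(x_i)+b)\big)_+ .\tag{1}$$

Most solvers work on the dual problem

$$\min_\alpha\ \tfrac12\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)-\sum_i\alpha_i\quad\text{s.t.}\quad\sum_i\alpha_iy_i=0,\ \ 0\le\alpha_i\le C.\tag{2}$$

They put $f=\sum_i\alpha_iy_ik(x_i,\cdot)$ and stop once the maximal violating pair has violation at most $\varepsilon$ [9, 5]. With the usual choice of offset this guarantees

$$\alpha_i<C\ \Rightarrow\ y_ih(x_i)\ge1-\varepsilon,\qquad \alpha_i>0\ \Rightarrow\ y_ih(x_i)\le1+\varepsilon .\tag{3}$$

Conversely, (3) implies that the violation is at most $2\varepsilon$.

Improving on [8], List, Hush, Scovel and Steinwart [11] turned dual stopping criteria into primal guarantees. In particular, they showed that the above criterion makes $(f,b)$ a $C\ell\varepsilon$-optimal solution of (1). In an oracle inequality such as [13], this adds a term of order $\varepsilon$ to the excess risk. Consistency then requires $\varepsilon\to0$, and a polynomial learning rate requires a polynomially small $\varepsilon$. The same holds for the clipped duality gap of [14], in line with the principle that the optimization error should match the statistical error [3]. However, the default in LIBSVM [5] is $\varepsilon=10^{-3}$ for every $\ell$. The question behind [11], whether the classifiers that solvers actually return learn, therefore remains open.

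In this paper we study all points satisfying (3), regardless of the algorithm that produced them.

- For Sobolev kernels of integer order there is an $\varepsilon_0>0$, depending only on the kernel, such that every fixed $\varepsilon\le\varepsilon_0$ gives strong consistency whenever the inputs have a density. Nothing is assumed about the density or the labels (Theorem 1).
- A fixed tolerance also gives the minimax rate on Hölder classes with noisy labels, if the Sobolev norm is taken over the input cube (Theorem 2).
- For Gaussian kernels, $\varepsilon=(\log\ell)^{-6d}$ gives this rate up to logarithmic factors, where $d$ is the input dimension (Theorem 3).
- No fixed tolerance suffices for Gaussian kernels (Theorem 4), and the density assumption in the first result cannot be dropped (Theorem 5).

Theorem 1 cannot be obtained from a bound on the objective, because the hinge risk may stay $\varepsilon/3$ above its minimum (Remark 3). We use instead that (3) is a *local* certificate: changing $h$ on a region can gain only about $\varepsilon$ times the mass of that region. Near misclassified points we show that a fixed multiple of this mass can be gained. This argument is modelled on density estimates for minimizers in the calculus of variations [6].

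The closest earlier results on finite accuracy concern well separated problems. Cabannes and Vigogna [4] show that a small excess hinge risk forces the Bayes classifier, in a class of uniformly Lipschitz functions that contains a perfect classifier. Hough and Vavasis [7] give an accuracy threshold for linear SVMs in a two-cluster model. Both thresholds depend on the geometry of the data.

Section 2 derives the local consequences of (3). Section 3 applies them to consistency and learning rates and ends with the two counterexamples.

## 2 Local consequences of the stopping criterion

Let $X=[0,1]^d$, and let $D$ be drawn i.i.d. from a distribution $P$ on $X\times\{-1,1\}$. We write $\mathbb E_D$ and $\mathbb E_P$ for the empirical and true means. With $\eta(x)=P(y=1|x)$ and $\operatorname{sign}0=1$, put

$$\lambda=\frac1{C\ell},\quad z=\operatorname{sign}(2\eta-1),\quad\kappa=|2\eta-1|,\quad\delta=\min\{\eta,1-\eta\},\quad\omega=\min\{\kappa,\delta\}.$$

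The excess classification risk is $\mathcal E(h)=\int\kappa\,\mathbf 1[\operatorname{sign}h\ne z]\,dP_X$. Integrals without a specified measure are Lebesgue integrals. The positive constants $c,K$ may change from line to line but never depend on $\ell$, $D$ or $h$. Expectations of suprema are outer expectations.

**Definition 1.** *Let $0\le\varepsilon\le1$. A function $h=f+b$ with $f=\sum_i\alpha_iy_ik(x_i,\cdot)$ is an $\varepsilon$-solution if $\alpha$ is feasible for (2) and (3) holds. We write $\mathcal E_\varepsilon(D)$ for the supremum of $\mathcal E(h)$ over all $\varepsilon$-solutions.*

### 2.1 A weighted optimality bound

Define $\Psi=\max\{\Psi_1,\Psi_2\}$, where

$$\Psi_1(t,u)=\min\{u,1-\varepsilon\}-\min\{t,1+\varepsilon\},\qquad\Psi_2(t,u)=(1-\varepsilon-t)_+-(1+\varepsilon-u)_+ .$$

These functions are 1-Lipschitz in each argument. In $t$ they are nonincreasing, and constant for $t\ge1+\varepsilon$. The following is a weighted counterpart of [11, Lemma 8].

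**Lemma 1.** *Let $h=f+b$ be an $\varepsilon$-solution. Then $\lambda\|f\|^2\le2$, and $|b|\le2+\sup_X|f|$ if both labels occur. Moreover, let $\varphi\ge0$ and $g$ be functions such that, on $X$, the product $\varphi\cdot(h-g)$ differs from some $v\in\mathcal H$ by a constant. Then*

$$\lambda\langle f,v\rangle+\mathbb E_D\big[\varphi\,\Psi(yh,yg)\big]\le0 .\tag{4}$$

*Proof.* Put $a_i=\alpha_i/C$. The reproducing property and $\sum_i\alpha_iy_i=0$ give

$$\lambda\langle f,v\rangle=\mathbb E_D[a\,y\,(v+b')]\qquad\text{for all }v\in\mathcal H,\ b'\in\mathbb R.\tag{5}$$

Taking $v=f$ and $b'=b$ yields $\lambda\|f\|^2\le1+\varepsilon$. If $|b|>2+\sup_X|f|$, then (3) forces $\alpha_i=0$ on one class and $\alpha_i=C$ on the other, which is infeasible.

By (5), inequality (4) follows once $a_i(u-t)\ge\Psi(t,u)$ for $t=y_ih(x_i)$ and all $u$. If $t<1-\varepsilon$, then $a_i=1$ and $\Psi\le u-t$. If $t>1+\varepsilon$, then $a_i=0$ and $\Psi\le0$. Otherwise $\Psi\le\min\{0,u-t\}$. □

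For $|g|\le1-\varepsilon$ and $w=h-g$, we record the identity

$$\varphi\,\Psi_1(yh,yg)=(-y\varphi w)_+-(y\varphi w)_++\big(\varphi\cdot(yh-1-\varepsilon)\big)_+ .\tag{6}$$

Now let $g^*=(1-\varepsilon)z$ where $\kappa\le\delta$, and $g^*=(1+\varepsilon)z$ elsewhere. With this choice, the gain and the error in the next lemma carry the same factor $\omega$. This is why $\varepsilon_0$ will not depend on $P$.

**Lemma 2.** *For $\varepsilon\le1/2$ and $t\in\mathbb R$,*

$$\mathbb E_P[\Psi(yt,yg^*)\,|\,x]\ge\tfrac12\omega|t-g^*|+\tfrac14\kappa\mathbf 1[zt\le0]-6\varepsilon\omega .\tag{7}$$

*For $\varepsilon\le1$, $|u|\le1-\varepsilon$ and $\delta(x)\ge1/B>0$,*

$$\mathbb E_P[\Psi_1(yt,yu)\,|\,x]\ge\frac{\kappa|t-u|+(|t|-2)_+}{2B}-2\kappa(1+\varepsilon-zu).\tag{8}$$

*Proof.* The labels $z$ and $-z$ have probabilities $\kappa+\delta$ and $\delta$. For $|u|\le1-\varepsilon$ this gives

$$\begin{aligned}\mathbb E_P[\Psi_1(yt,yu)|x]&=\kappa(1+\varepsilon-zt)_++\delta(|t|-1-\varepsilon)_+-\kappa(1+\varepsilon-zu),\\ \mathbb E_P[\Psi_2(yt,yz(1+\varepsilon))|x]&=\kappa(1-\varepsilon-zt)_++\delta(|t|-1+\varepsilon)_+-4\varepsilon\delta .\end{aligned}$$

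Use the first line if $\kappa\le\delta$ and the second otherwise. The left side of (7) is then at least $\omega|t-g^*|-6\varepsilon\omega$, and also at least $\frac12\kappa\mathbf 1[zt\le0]-6\varepsilon\omega$. Averaging gives (7). For (8), use the first line together with $\delta\ge(\kappa+1)/(2B)$ and $|t-u|\le|zt-1-\varepsilon|+(1+\varepsilon-zu)$. □

### 2.2 Localization for Sobolev kernels

**Definition 2.** *Let $s>d/2$ be an integer and let $\Omega$ be $X$ or $\mathbb R^d$. A Sobolev kernel is the reproducing kernel of $W^{s,2}(\Omega)$ with an inner product $\langle f,g\rangle=\sum_{|j|\le s}\tau_j\int_\Omega\partial^jf\,\partial^jg$, where all $\tau_j>0$.*

For $\Omega=\mathbb R^d$ this includes the Matérn kernels with Fourier transform $(a^2+|\xi|^2)^{-s}$, and hence the Laplace kernel in odd dimensions.

**Definition 3.** *Given $\Lambda,\lambda>0$, a continuous $U:X\to(0,\infty)$ is slowly varying if $\varrho:=4(\Lambda\lambda/U)^{1/(2s)}<1$, and $U(x)\le4U(x')$ whenever $|x-x'|_\infty\le2\varrho(x')$. Its grid $\mathcal Q$ consists of the maximal closed dyadic cubes $Q\subset X$ whose side length satisfies $t_Q\le\min_Q\varrho$.*

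The parent of $Q\in\mathcal Q$ contains a point with $\varrho<2t_Q$. Slow variation therefore gives $t_Q\le\varrho<4t_Q$ on $Q$, so that

$$16^{-s}U\le\Lambda\lambda t_Q^{-2s}\le U\quad\text{on }Q.\tag{9}$$

In particular, the side lengths of cubes that meet differ by a factor less than 4, and each cube meets boundedly many others.

For $S\subset\mathcal Q$, let $S^+$ be the family of cubes that meet a cube of $S$. We identify a family with its union and write $U(S)=\int_SU$ and $[w]_Q^2=\sum_{|j|=s}\int_Q(\partial^jw)^2$.

**Proposition 1.** *For every Sobolev kernel there are $\Lambda,c_*,K>0$ with the following property. Let $U$ be slowly varying, and let $S_0\subset\mathcal Q$. If $\Omega=\mathbb R^d$, assume that $S_0$ contains all cubes meeting $\partial X$. Let $f,g\in\mathcal H$, $b\in\mathbb R$ and $w=f+b-g$. Then there are a family $S\supset S_0$ and a smooth $\varphi:\Omega\to[0,1]$, determined by $S$, such that:*

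1. *$\varphi=1$ on $S$, $\varphi=0$ on $X\setminus S^+$, and $|\partial^j\varphi|\le Kt_Q^{-|j|}$ on each $Q$ for $|j|\le s$;*
2. *$|w|\le1/2$ on every cube not in $S$;*
3. *$v:=\varphi w-b$ lies in $\mathcal H$, and*

$$\lambda\langle f,v\rangle+\int_SU\min\{|w|,1\}\ \ge\ c_*\sum_{Q\in S^+}\big(U(Q)+\lambda[w]_Q^2\big)-KU(S_0)-K\lambda(1+\|g\|^2).\tag{10}$$

*Proof. Step 1: the threshold.* Let $\sigma\in(0,1]$, to be fixed below. For $u$ on the unit cube put $e(u)=[u]_X^2+\Lambda\int_X\min\{|u|,1\}$. Ehrling's inequality states that $\|u\|^2_{W^{s-1,2}}\le\sigma^2[u]_X^2+K_\sigma\int_Xu^2$. We take $\Lambda=K_\sigma/\sigma^2$ and claim that, for some $\theta>0$,

$$e(u)\le\theta\quad\Longrightarrow\quad\sup|u|\le\tfrac12\ \text{ and }\ \|u\|^2_{W^{s-1,2}}\le\sigma^2\theta .\tag{11}$$

Indeed, by the Poincaré and Sobolev inequalities, $u$ is uniformly within $K[u]_X$ of a polynomial of degree less than $s$. If $e(u_n)\to0$, these polynomials tend to zero in measure, and hence uniformly. This proves the first assertion. The second follows because then $u^2\le\min\{|u|,1\}$.

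*Step 2: the cutoff.* Let $e_Q$ be the value of $e$ at $w|_Q$ rescaled to the unit cube, and let $m_Q=\lambda t_Q^{d-2s}$. By (9),

$$m_Qe_Q\le\lambda[w]_Q^2+\int_QU\min\{|w|,1\}.\tag{12}$$

Put $S=S_0\cup\{Q:e_Q>\theta\}$ and $\varphi=1-\prod_{Q\in S}(1-\varphi_Q)$ on $X$. Here $\varphi_Q$ is a rescaled fixed bump with values in $[0,1]$, equal to 1 on $Q$ and supported within distance $t_Q/8$ of $Q$. The part of this neighbourhood in $X$ is covered by the cubes meeting $Q$. Hence assertions 1 and 2 hold.

If $\Omega=\mathbb R^d$, put $\varphi=1$ outside $X$. This extension is smooth by the assumption on $S_0$. In both cases $v=f-g-(1-\varphi)w\in\mathcal H$.

*Step 3: the inner product.* For $j=0$ we have

$$fv=\varphi f(f-g)-(1-\varphi)fb\ge-\tfrac14g^2-\tfrac14(1-\varphi)(w+g)^2 .$$

By assertion 2, it follows that $\int fv\ge-\int g^2-1$.

For $1\le|j|\le s$ write $\partial^jv=\varphi\,\partial^jw+R_j$. The remainder $R_j$ vanishes outside the cubes of $S^+\setminus S$ and involves only derivatives of $w$ of order less than $s$. On each such cube, (11) and $t_Q\le1$ give

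$$\lambda\int_QR_j^2\le K\sigma^2\theta m_Q,\qquad\lambda\int_Q(\partial^jw)^2\le\theta m_Q .$$

Since $\partial^jf=\partial^jw+\partial^jg$, we also have

$$\partial^jf\,\partial^jv\ge\tfrac12\varphi(\partial^jw)^2-(\partial^jg)^2-|\partial^jw||R_j|-\tfrac12R_j^2 .$$

Integrate, sum over $j$, and use (12) and $\sum_{S^+}m_Q\le K\sum_Sm_Q$. The left side of (10) is then at least

$$c_1\sum_{Q\in S}m_Qe_Q-K_1\sigma\theta\sum_{Q\in S}m_Q-K\lambda(1+\|g\|^2),$$

where $c_1$ and $K_1$ do not depend on $\sigma$, $\Lambda$ or $\theta$. We now fix $\sigma=\min\{1,c_1/(4K_1)\}$. Because $e_Q>\theta$ on $S\setminus S_0$, the first two terms are at least

$$\frac{c_1}4\sum_{Q\in S}m_Q(e_Q+\theta)-c_1\theta\sum_{Q\in S_0}m_Q .$$

Because $e_Q\le\theta$ on $S^+\setminus S$, the first sum can be extended to $S^+$ at the cost of a constant factor. Finally $m_Qe_Q\ge\lambda[w]_Q^2$, and $m_Q$ is comparable to $U(Q)$ by (9). □

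## 3 Applications to SVM learning

For a Sobolev kernel we define $\varepsilon_0=\min\{1/4,\,c_*/64\}$.

### 3.1 Consistency at a fixed tolerance

Write $dP_X=p\,dx+dP_X^{\rm sing}$ for the Lebesgue decomposition of $P_X$. Our main result shows that, in the limit, only the singular part pays for the tolerance.

**Theorem 1.** *Let $k$ be a Sobolev kernel, let $\varepsilon\le\varepsilon_0$, and let $\lambda=\lambda_\ell\to0$ with $\ell\lambda_\ell^{d/(2s)}\to\infty$. Then for every $P$, almost surely,*

$$\limsup_{\ell\to\infty}\mathcal E_\varepsilon(D)\le24\,\varepsilon\int\omega\,dP_X^{\rm sing}.$$

*In particular, if $P_X$ has a density, every method that returns $\varepsilon$-solutions is strongly consistent.*

*Proof.* Fix $\zeta>0$. Choose $g\in C_c^\infty(\mathbb R^d)$ with $|g|\le2$, and a continuous $U>0$, such that

$$\int|g-g^*|\,dP_X\le\zeta,\qquad\int_X|U-\omega p/2|\le\zeta .$$

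For large $\ell$, the function $U$ is slowly varying and its grid has $O(\lambda^{-d/(2s)})$ cubes. Let $S_0$ consist of the cubes meeting $\partial X$, so that $U(S_0)\to0$. Given an $\varepsilon$-solution $h=f+b$, take $w,S,\varphi,v$ from Proposition 1. Let $\hat h$ be $h$ clipped to $[-3,3]$. Then

$$\Psi(yh,yg)\ge\Psi(y\hat h,yg),\qquad|\hat h-g|\ge\min\{|w|,1\}.$$

There are at most $2^{|\mathcal Q|}$ possible cutoffs $\varphi$. By [2], the ball of radius $R\ge1$ in $W^{s,2}(X)$ has a uniform $\zeta$-net of logarithmic size $O((R/\zeta)^{d/s})$. We apply this with $R=K\lambda^{-1/2}$, and note that after clipping only offsets $|b|\le K\lambda^{-1/2}$ matter. Thus the uniformly bounded functions $\varphi\Psi(y\hat h,yg)$ have a deterministic $\zeta$-net of logarithmic size $O(\lambda^{-d/(2s)})=o(\ell)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely their empirical and true means eventually all differ by at most $3\zeta$.

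Now (4) and (7) give

$$\lambda\langle f,v\rangle+\int\varphi\Big(\tfrac12\omega|\hat h-g^*|+\tfrac14\kappa\mathbf 1[zh\le0]-6\varepsilon\omega\Big)dP_X\le4\zeta .$$

The first term of the integral is at least $\int_SU\min\{|w|,1\}-2\zeta$. If $zh\le0$ at a point outside $S$, then $zg\le1/2$ there, and so $|g-g^*|\ge1/4$. Such points have probability at most $4\zeta$, so the second term is at least $\frac14\mathcal E(h)-\zeta$. For the third term,

$$\int\varphi\omega\,dP_X\le2U(S^+)+2\zeta+\int\omega\,dP_X^{\rm sing}.$$

Inserting these bounds and (10), we obtain, uniformly in $h$,

$$\tfrac14\mathcal E(h)+(c_*-12\varepsilon)U(S^+)\le6\varepsilon\int\omega\,dP_X^{\rm sing}+10\zeta+o(1).$$

Since $12\varepsilon\le c_*$, it remains to let $\zeta\to0$ along a sequence. □

*Remark 1.* For $d=s=1$, which includes the Laplace kernel on the line, every $\varepsilon<1$ gives consistency for every $P$. To see this, let $T(t)=\min\{(1-\varepsilon-t)_+,1\}$, and let $\psi\in C_c^\infty(\mathbb R)$ have values in $[0,1]$. Since $f'\cdot(T\circ h)'\le0$, conditions (3) and (5) give

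$$\mathbb E_D[y\psi T(h)]\le\lambda\langle f,\psi T(h)\rangle\le K_\psi\sqrt\lambda .$$

Pass to $\mathbb E_P$ as above, and let $\psi$ approximate $\mathbf 1[\eta>1/2]$ in $L_1(P_X)$. This yields $\int_{\eta>1/2}\kappa\mathbf 1[h\le0]\,dP_X\to0$, and the other class is symmetric. The threshold is sharp, because $h=0$ is a 1-solution.

### 3.2 Learning rates at a fixed tolerance

Let $0<\beta\le1$, $0\le q\le1/\beta$ and $B\ge3$. We denote by $\mathcal P(\beta,q,B)$ the class of all $P$ whose marginal has a density $p$ and which satisfy, for all $x,x'\in X$ and $t>0$,

$$\tfrac1B\le p\le B,\qquad\tfrac1B\le\eta\le1-\tfrac1B,\qquad|\eta(x)-\eta(x')|\le B|x-x'|_\infty^\beta,\qquad P_X(\kappa\le t)\le Bt^q .$$

Put $r=\ell^{-1/(2\beta+d)}$. Constants may now depend on $\beta,q,B$.

*Remark 2.* The rate $r^{\beta(1+q)}$ is the minimax rate of Audibert and Tsybakov [1]. For large $B$, their lower bound argument applies to our class as well. Take $P_X$ uniform and tile a slab $\{x_1\le a\}$, with $a\asymp r^{\beta q}$, by cubes $Q$ of side $\asymp r$. Let $2\eta-1=\pm\frac12\operatorname{dist}(x,\partial Q)^\beta$ on each cube, and $2\eta-1=\frac12(x_1-a)^\beta$ outside the slab. Changing one sign has squared Hellinger distance $O(1/\ell)$, so Assouad's lemma gives the lower bound $c\,ar^\beta$.

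**Theorem 2.** *Let $k$ be a Sobolev kernel with $\Omega=X$, let $\varepsilon\le\varepsilon_0/B^3$, and let $\lambda=r^{2s+\beta}$. Then*

$$\sup_{P\in\mathcal P(\beta,q,B)}\mathbb E\,\mathcal E_\varepsilon(D)\le K\,\ell^{-\beta(1+q)/(2\beta+d)} .$$

*For $\Omega=\mathbb R^d$ the same bound holds with the additional term $K\ell^{-1/(2\beta+d)}$.*

*Proof. Step 1: the weight and the comparison function.* Let $\Omega=X$. Put $U=(\kappa+Ar^\beta)/(4B^2)$, where the constant $A\ge2B$ is so large that $\varrho\le r/2$. Over distance $r$, the function $\kappa$ changes by at most $Ar^\beta$, so $U$ is slowly varying. Let $S_0$ consist of the cubes meeting $\{\kappa\le Ar^\beta\}$.

Extend $z$ to $\mathbb R^d$ through the projection onto $X$. Let $g$ be the convolution of $(1-\varepsilon)z$ with a standard mollifier supported in $[-r,r]^d$. Then $|g|\le1-\varepsilon$ and $|\partial^jg|\le Kr^{-|j|}$. On $X\setminus S_0$, the function $g$ is locally constant with $zg=1-\varepsilon$. Since $\kappa\le2Ar^\beta$ on $S_0$, the margin condition gives

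$$U(S_0)+\lambda(1+\|g\|^2)\le Kr^{\beta(1+q)}.\tag{13}$$

Given an $\varepsilon$-solution $h$, take $w,S,\varphi,v$ from Proposition 1. We have $\kappa\le4B^2U$ everywhere and $\kappa\ge2B^2U$ outside $S_0$. Hence (8) yields

$$\mathbb E_P[\varphi\Psi_1(yh,yg)]\ge\int_SU\min\{|w|,1\}+\frac1{2B^2}\int_S(|h|-2)_+-16B^3\varepsilon\,U(S^+)-KU(S_0).\tag{14}$$

*Step 2: the sampling error on one cube.* Let $\|u\|_Q$ be the $W^{s,2}$-norm of $u|_Q$ rescaled to the unit cube, and define

$$N_Q=\max_{\sigma=\pm1}\ \sup_{\|u\|_Q\le1}\big|(\mathbb E_D-\mathbb E_P)\big[\mathbf 1[x\in Q,\,y=\sigma]\,u_+\big]\big|.$$

Put $T_Q=U(Q)/(|Q|r^\beta)$, so that $c\le T_Q\le Kr^{-\beta}$. By (9) and $d<2s$,

$$\ell|Q|\ge cr^{-2\beta}/T_Q\ge cr^{-\beta}.$$

Fix $m\ge2$. Symmetrization and the contraction principle [10, Theorem 4.12] bound $\mathbb E(\ell N_Q)^m$, up to a constant, by the $m$-th moment of the norm of a Rademacher sum of point evaluations. This sum has one term for each of the $n_Q$ samples in $Q$, and each term has norm at most $K$ in the Hilbert space dual to $\|\cdot\|_Q$. The Khintchine–Kahane inequality and the binomial moment bound therefore give

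$$\mathbb E(\ell N_Q)^m\le K\,\mathbb E\,n_Q^{m/2}\le K(\ell|Q|)^{m/2}.$$

Consequently,

$$\mathbb E\big(N_Q/|Q|\big)^m\le Kr^{m\beta/2},\qquad\mathbb E\big(N_Q/U(Q)\big)^m\le KT_Q^{-m/2}.\tag{15}$$

Let $Z=\sum_{Q\in\mathcal Q}U(Q)(N_Q/U(Q))^m$. For $m>2q+2$, the margin condition gives

$$\mathbb EZ\le Kr^\beta\int_X(1+\kappa/r^\beta)^{1-m/2}\le Kr^{\beta(1+q)}.$$

*Step 3: absorption.* Put $M_Q=1+\lambda[w]_Q^2/U(Q)$. The three functions whose positive parts occur in (6) have $\|\cdot\|_Q$-norm at most $K(1+\|w\|_Q)$. On the unit cube, the $W^{s,2}$-norm is equivalent to the sum of the top seminorm and the $L_1$-norm. Therefore

$$1+\|w\|_Q\le K\Big(\sqrt{M_Q}+|Q|^{-1}\int_Q(|h|-2)_+\Big).$$

Since $|h|\le2$ on $X\setminus S$, it follows that

$$\big|(\mathbb E_D-\mathbb E_P)[\varphi\Psi_1(yh,yg)]\big|\le K\sum_{Q\in S^+}N_Q\sqrt{M_Q}+K_2\max_Q\frac{N_Q}{|Q|}\int_S(|h|-2)_+ .$$

By Young's inequality and $M_Q\ge1$, the first term is at most $\frac{c_*}2\sum_{S^+}U(Q)M_Q+KZ$.

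Consider the event $K_2\max_QN_Q/|Q|\le1/(2B^2)$. There are at most $K\ell$ cubes, so for large $m$ its complement has probability at most $Kr^2\le Kr^{\beta(1+q)}$ by (15). On this event, (4), (10), (13) and (14) give

$$\big(c_*/2-16B^3\varepsilon\big)U(S^+)\le K\big(r^{\beta(1+q)}+Z\big).$$

The factor on the left is at least $c_*/4$. Outside $S$ we have $zh\ge1-\varepsilon-\frac12>0$. Hence $\mathcal E(h)\le\int_S\kappa p\le4B^3U(S)$, and the claim follows by taking expectations.

For $\Omega=\mathbb R^d$, extend $z$ by zero instead, and add to $S_0$ all cubes within distance $r$ of $\partial X$. This adds $Kr$ to the right side of (13) and changes nothing else. □

### 3.3 Gaussian kernels

In this section $P\in\mathcal P(\beta,q,B)$, the sample size is large, $L=\log\ell$, and

$$k(x,x')=e^{-|x-x'|^2/r^2},\qquad C=1 .\tag{16}$$

Thus $\lambda=1/\ell=r^{d+2\beta}$. By [12], $\mathcal H$ consists of the entire functions that are real on $\mathbb R^d$ and have finite norm for the inner product

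$$\langle f,v\rangle=\Big(\frac2{\pi r^2}\Big)^d\iint\overline{f(x+iu)}\,v(x+iu)\,e^{-4|u|^2/r^2}dx\,du .\tag{17}$$

Let $\mathcal A$ be the set of entire functions that are real on $\mathbb R^d$ and satisfy $|F(x+iu)|\le\ell^2e^{2|u|^2/r^2}$.

**Lemma 3.** *Every $F\in\mathcal A$ satisfies*

$$\sup_X|F|\le KL^{2d}\Big(r^{-d}\int_X|F|+\ell^{-3}\Big).\tag{18}$$

*Moreover, let $\mu:X\to[-1,1]$ be measurable and deterministic. With probability at least $1-\ell^{-2}$, all $F\in\mathcal A$ and $\sigma=\pm1$ satisfy*

$$\big|(\mathbb E_D-\mathbb E_P)\big[\mathbf 1[y=\sigma](F+\mu)_+\big]\big|\le KL^{3d}r^\beta\Big(\|\mu\|_\infty+\int_X|F|\Big)+\ell^{-2}.\tag{19}$$

*Proof.* Tile $X$ by congruent cubes $Q$ with side in $[r/2,r]$ and centres $x_Q$. For $x\in Q$, the function $t\mapsto F(x_Q+t(x-x_Q))$ is bounded by $K\ell^2$ on the disc $|t|\le e$. By Cauchy's estimate, the Taylor polynomial $\Pi$ of degree $m=\lceil6L\rceil$ is within $\ell^{-3}$ of $F$ on $Q$. Nikolskii's inequality $\sup_Q|\Pi|\le Km^{2d}|Q|^{-1}\int_Q|\Pi|$ now gives (18).

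On each $Q$, the polynomials of degree at most $m$ and $\mu$ span a space of dimension $O(L^d)$. Its unit ball in the supremum norm has a $1/\ell$-net of logarithmic size $O(L^{d+1})$. We apply Bernstein's inequality with the variance bound $B|Q|$, a union bound, and positive homogeneity. With the stated probability, all cubes and all $u$ in their spaces then satisfy

$$\big|(\mathbb E_D-\mathbb E_P)\big[\mathbf 1[x\in Q,\,y=\sigma]\,u_+\big]\big|\le KL^{(d+1)/2}r^\beta|Q|\sup_Q|u|.$$

Take $u=\Pi+\mu$, apply Nikolskii's inequality, and sum over $Q$. □

**Lemma 4.** *On the event (19) with $\mu=0$, every $\varepsilon$-solution satisfies $h\in\mathcal A$, $\int_X|h|\le K$ and $b^2\le K(1+Lr^{1-2\beta})$.*

*Proof.* Taking $F=1$ shows that both labels occur. Since $|f(x+iu)|\le\ell e^{|u|^2/r^2}$, Lemma 1 gives $|b|\le\ell+2$, and so $h\in\mathcal A$.

Next, (4) with $\varphi=1$ and $g=0$ gives $\mathbb E_D\Psi_1(yh,0)\le0$. By (6), (8) and (19), this implies $\int_X(|h|-2)_+\le K+o(1)\int_X|h|$, which proves the second claim.

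Finally, $\sum_i\alpha_iy_i=0$ implies $\int_{\mathbb R^d}f=0$, so $b=\int_Xh+\int_{\mathbb R^d\setminus X}f$. Points at distance more than $rL$ from $X$ contribute $o(1)$ to the last integral. The remaining layer has volume $O(rL)$, and $\|f\|_{L_2}^2\le Kr^d\|f\|^2\le Kr^{-2\beta}$. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 3.** *For the parameters (16), all large $\ell$, and $\varepsilon\le(\log\ell)^{-6d}$,*

$$\sup_{P\in\mathcal P(\beta,q,B)}\mathbb E\,\mathcal E_\varepsilon(D)\le K(\log\ell)^{9d(1+q)}\,\ell^{-\beta(1+q)/(2\beta+d)} .$$

*Proof.* We work on the event of Lemma 4. By the margin condition, it suffices to show that every $\varepsilon$-solution has the correct sign at every $x_0\in X$ with $\kappa_0:=\kappa(x_0)\ge L^{9d}r^\beta$. Put

$$g\equiv(1-\varepsilon)z(x_0),\qquad w=h-g,\qquad R=rL^3,\qquad\varphi(x)=e^{-|x-x_0|^2/R^2},$$

and extend $\varphi$ to an entire function. Then $v=\varphi w$ lies in $\mathcal H\cap\mathcal A$.

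In the region $|x-x_0|\le RL$, $|u|\le rL$, the argument of $\varphi(x+iu)$ has modulus at most $2/L$. There $\operatorname{Re}\varphi\ge|\varphi|/2$, and $f=w-(b-g)$ gives

$$\operatorname{Re}(\bar fv)\ge|\varphi|\big(\tfrac12|w|^2-|b-g||w|\big)\ge-\tfrac12|\varphi|(b-g)^2 .$$

The complement of this region contributes less than any power of $1/\ell$ to (17). Lemma 4 and $\ell^{-2}\le r^\beta R^d$ therefore give

$$\lambda\langle f,v\rangle\ge-Kr^{2\beta}(1+b^2)R^d-\ell^{-2}\ge-KLr^\beta R^d .$$

For $x\in X$ with $|x-x_0|\le RL$, we have $z(x)=z(x_0)$ and $\kappa_0/2\le\kappa(x)\le2\kappa_0$. Elsewhere $\varphi\le e^{-L^2}$. Writing $I=\int_X\varphi|w|$, we obtain from (8), (6) and (19) that

$$\mathbb E_D[\varphi\Psi_1(yh,yg)]\ge\kappa_0(cI-K\varepsilon R^d)-KL^{3d}r^\beta(I+R^d).$$

Now (4) yields $I\le K(\varepsilon+L^{-6d})R^d\le KL^{-3d}r^d$. Applying (18) to $v$ gives $|w(x_0)|\le KL^{-d}<1/2$, so $h(x_0)$ has the sign of $g$. □

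### 3.4 Limits of a fixed tolerance

Both counterexamples use $\eta\equiv2/3$, so that $\kappa=\delta=\omega=1/3$. Given $\mu:X\to[-\varepsilon,\varepsilon]$, replace the margin 1 in (1) by $1+\mu(x_i)$ for the positive examples, and let $h$ solve the modified problem exactly. Its Karush–Kuhn–Tucker conditions show that $h$ is an $\varepsilon$-solution of the original problem.

With $w=h-1$, the modified hinge risk equals a constant plus $J(w)/3$, where

$$J(w)=\int\big(|w-\mu|+(-2-w)_+\big)\,dP_X .$$

Let $g=g_\ell\in\mathcal H$ be deterministic and uniformly bounded on the support of $P_X$, with $\lambda\|g\|^2\to0$. Comparing $h$ with $1+g$ gives

$$J(w)\le J(g)+o(1)\quad\text{with probability tending to }1,\tag{20}$$

provided the empirical and true modified risks of $h$ differ by $o(1)$. For the parameters (16), this proviso follows from Lemmas 3 and 4. For a fixed bounded kernel with $\ell\lambda\to\infty$, it follows from Lemma 1 and the standard Rademacher bound $O((\ell\lambda)^{-1/2})$ for the class $\|f\|,|b|\le K\lambda^{-1/2}$.

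*Remark 3.* Take $\mu\equiv\varepsilon$ and compare $h$ with the constant $1+\varepsilon$ instead. Then $J(w)\to0$, so the excess hinge risk of $h$ tends to $\varepsilon/3$ in probability. Thus Theorem 1 covers solutions whose optimization error does not vanish.

The next proof uses the polynomials from Fejér's example of a divergent Fourier series [15].

**Theorem 4.** *Let $P_X$ be uniform, let $\eta\equiv2/3$, and use the parameters (16). For every fixed $\varepsilon\in(0,1]$ there is a $c_\varepsilon>0$ such that $\mathcal E_\varepsilon(D)\ge c_\varepsilon$ with probability tending to 1.*

*Proof. Step 1: the target function.* Let $C_n(t)=\sum_{j=1}^n\frac{\cos jt}j$ and $S_n(t)=\sum_{j=1}^n\frac{\sin jt}j$. We use the classical inequalities $C_n\ge-1$ and $|S_n|\le2$. Choose $n$ with $1<\frac\varepsilon4C_n(0)\le\frac54$, and for $N>n$ put

$$W(t)=-\frac\varepsilon4\sum_{j=1}^n\frac{\sin(N-j)t}j=-\frac\varepsilon4\big(C_n(t)\sin Nt-S_n(t)\cos Nt\big).$$

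Fix $N$ so large that $W(\pi/(2N))<-1$. Then $W$ has degree less than $N$, and $|W|\le5/4$. Moreover, $W\le\varepsilon$ where $\sin Nt\ge-\varepsilon/4$, and $W\ge-\varepsilon$ where $\sin Nt\le\varepsilon/4$.

Let $\hat k(\xi)=\pi^{d/2}r^de^{-r^2|\xi|^2/4}$ be the Fourier transform of the kernel. Define $\nu$ by requiring $\hat k(\xi)=\lambda$ for $|\xi|=(N-\frac12)\nu$. Since $r^d/\lambda\to\infty$, we have $r\nu\to\infty$. Hence, uniformly,

$$\lambda/\hat k\to0\ \text{ on }|\xi|\le(N-\tfrac34)\nu,\qquad\hat k/\lambda\to0\ \text{ on }|\xi|\ge(N-\tfrac14)\nu .\tag{21}$$

From now on, periodic functions are evaluated at $\nu$ times the first coordinate of $x$. Choose $\chi_0\in C_c^\infty((0,1)^d)$ with values in $[0,1]$ and equal to 1 on some cube. Put $w_0=\chi_0W$, and let $\mu$ be $w_0$ clipped to $[-\varepsilon,\varepsilon]$.

Let $g$ be the Fourier truncation of $w_0$ to $|\xi|\le(N-\frac34)\nu$. Then $\|g-w_0\|_\infty\to0$, and $\lambda\|g\|^2\to0$ by (21). We work on the events of Lemma 4 and (20), where $J(w)\le J(w_0)+o(1)$. Put $\Delta=w-w_0$.

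*Step 2: high frequencies.* Let $\chi\in C_c^\infty((0,1)^d)$, and let $G$ be bounded and $2\pi$-periodic with no frequencies $|j|<N$. We claim that

$$\int\chi G\Delta\to0 .\tag{22}$$

The Fourier transform of $F=\chi G$ is smaller than any power of $1/\ell$ on $|\xi|\le(N-\frac14)\nu$, and $\|F\|_{L_2}$ is bounded. By (21),

$$\Big|\int Ff\Big|^2\le K\|f\|^2\int\hat k\,|\hat F|^2=o(\lambda)\|f\|^2=o(1).$$

Also $(b-1)\int F\to0$, because $|b|\le\ell+2$. Finally $\int Fw_0\to0$, because $GW$ has mean zero. This proves (22).

*Step 3: all frequencies.* Let $G_0(t)=\mathbf 1[|\sin Nt|\le\varepsilon/4]$ and $G_1(t)=-(1-G_0(t))\operatorname{sign}\sin Nt$. Choose $\chi_1\in C_c^\infty((0,1)^d)$ with values in $[0,1]$ and equal to 1 on the support of $\chi_0$.

By the properties of $W$, we have $w_0=\mu$ where $G_0=1$, and $\chi_1G_1$ is everywhere a subgradient of $|\cdot-\mu|$ at $w_0$. Thus

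$$o(1)\ge J(w)-J(w_0)\ge\int_X\big(\chi_1G_1\Delta+G_0|\Delta|+(-2-w)_+\big).$$

The frequencies of $G_1$ are odd multiples of $N$, so (22) applies to it. We conclude that $\int_XG_0|\Delta|\to0$ and $\int_X(-2-w)_+\to0$.

The function $G_0$ has period $\pi/N$ and mean $m_0>0$. For $|j|<N$, we may therefore apply (22) to $e^{ijt}(G_0-m_0)$. Together with $\int_XG_0|\Delta|\to0$, this shows that (22) also holds for $G=e^{ijt}$. Hence it holds for every trigonometric polynomial.

Choose a trigonometric polynomial $G\ge0$ for which $(1+W)G$ has negative mean, for example a Fejér kernel of high order centred at $\pi/(2N)$. Choose a nonzero $\chi\ge0$ supported in $\{\chi_0=1\}$. Then $\int\chi Gh$ converges to a negative number. Since $h\ge-\mathbf 1[h<0]-(-2-w)_+$, the measure of $\{h<0\}\cap X$ stays bounded away from zero. □

Finally, we show that the singular term in Theorem 1 has the correct order in $\varepsilon$.

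**Theorem 5.** *Let $k$ be a Sobolev kernel with $d=1$ and $s\ge2$. Let $\lambda_\ell\to0$ with $\ell\lambda_\ell\to\infty$, and let $\varepsilon\in(0,1]$. Then there is a $P$ such that, along a subsequence of sample sizes, $\mathcal E_\varepsilon(D)\ge\varepsilon/25$ with probability tending to 1.*

*Proof.* Put $\rho=\varepsilon/8$. Let $\xi_1,\xi_2,\dots$ be independent, taking the values $0,\varepsilon,2$ with probabilities $\frac{1-\rho}2,\frac{1-\rho}2,\rho$. Let $P_X$ be the law of $x=\sum_nr_n\xi_n$, where $r_n=\lambda_{\ell_n}^{2/5}$ and the sample sizes $\ell_n$ are chosen inductively. We require $r_1\le1/4$ and $r_{n+1}\le\varepsilon r_n^2/2$. Then $x\in X$ determines all $\xi_n$, and

$$x=\bar x+r_n\xi_n+O(r_n^2),\qquad\bar x=\sum_{i<n}r_i\xi_i .$$

The finitely many values of $\bar x$ are known before $\ell_n$ is chosen. Pick $G_n\in C_c^\infty(\mathbb R)$ with $G_n(x)=\bar x-x$ near each of them. Then take $\ell_n$ so large that this formula holds on each $[\bar x,\bar x+3r_n]$ and $r_n^{1/2}\|G_n\|^2\le1/n$.

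At sample size $\ell_n$, put $g=G_n/r_n$ and $\mu=-\varepsilon\mathbf 1[\xi_n=\varepsilon]$. Then $\lambda\|g\|^2\le1/n$, and $g=-\xi_n+o(1)$ on the support of $P_X$. Hence $J(g)=2\rho+o(1)$.

Lemma 1 and $s\ge2$ give $\|f'\|_\infty+\|f''\|_{L_2}\le Kr_n^{-5/4}$. Taylor's formula at $\bar x$ therefore yields

$$w=-\xi_n+A_{\bar x}(\xi_n)+O(r_n^{1/4})$$

with affine functions $A_{\bar x}$. Every affine $A$ satisfies $|A(0)|+|A(\varepsilon)|\ge\frac\varepsilon2|A(2)|$. Consequently,

$$J(w)\ge2\rho+\Big(\frac{(1-\rho)\varepsilon}4-\rho\Big)\mathbb E_{\bar x}|A_{\bar x}(2)|-o(1).$$

The bracket is at least $3\varepsilon/32$, so (20) forces $\mathbb E_{\bar x}|A_{\bar x}(2)|\to0$. Thus $\int_{\{\xi_n=2\}}|h+1|\,dP_X\to0$, and $\mathcal E(h)\ge\rho/3-o(1)=\varepsilon/24-o(1)$. □

## 4 Conclusion and open problems

The maximal violating pair criterion certifies more than a small duality gap. For Sobolev kernels and inputs with a density, a sufficiently small fixed tolerance leaves an error in the objective but none in the limiting classification risk. For Gaussian kernels the tolerance must decrease, although polylogarithmically is enough on the classes considered here.

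We have not evaluated $\varepsilon_0$. Apart from the case in Remark 1, our results therefore do not certify the particular value $10^{-3}$. It is also open whether Theorem 1 extends to non-integer $s$ and to inputs on smooth submanifolds, and whether Theorems 2 and 3 hold when $\eta$ approaches 0 or 1.

Theorems 4 and 5 concern the points that condition (3) accepts. Whether a given solver started at $\alpha=0$ can reach such points is a separate question, which we leave open.
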